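# Spurious Periodicity after Autoregressive Whitening and its Application to Kernel Correlation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing makes noise look periodic, and a common precaution is to whiten with a fitted autoregression before testing for a period. We determine when this works. Beside a zero of multiplicity $k$ of the smoother's transfer function, the whitened spectrum overshoots by a factor $G_k$ that persists as the order grows. For a fixed moving average, the maximum periodogram test is valid above the order $n^{1-1/G_k}$; below it, the test rejects a true null with probability tending to one. Because $G_2<2<G_3$, whitening by AIC or BIC repairs one or two passes of a simple moving average, but not three. We extend the theory to growing windows and to the cubic-equation correlation estimator of Yang et al. (2026). With a uniform or triangular kernel at the rate-optimal bandwidth, a constant correlation is declared periodic at every order from $2$ to $n^{1-\delta}$. With a Gaussian kernel and a bounded order, the reported period is an explicit multiple of the bandwidth.

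## 1 Introduction

Dynamic functional connectivity is often analysed in two stages: a time-varying correlation is estimated by smoothing, and the estimate is then treated as a time series. Yang et al. (2026) estimate the correlation as the root of a kernel-weighted cubic likelihood equation. They whiten the resulting connectivity series with an autoregression chosen by AIC and scan the residuals for a sinusoid. In their MEG data, every pair of networks in both gamma bands shows a significant period near 26 seconds. We ask whether the whitening in the second stage can undo the smoothing in the first. Two lines of earlier work bear on this question.

**Cycles created by smoothing.** Slutsky (1937) showed that repeated moving averages of noise resemble regular cycles. Leonardi and Van De Ville (2015) and Hindriks et al. (2016) describe related artefacts in sliding-window correlations. These results concern the series before whitening.

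**Periodogram maxima and long autoregressions.** The test of Fisher (1929) extends to dependent series (An et al., 1983; Davis and Mikosch, 1999; Lin and Liu, 2009), and long autoregressions estimate the required spectrum (Berk, 1974; Shibata, 1980). This theory assumes a spectral density bounded away from zero, which fails for the usual moving averages. When there are zeros, the excess prediction error at order $p$ decays like $1/p$ (Grenander and Rosenblatt, 1954), and the prediction polynomials have Bessel asymptotics near each zero (Martínez-Finkelshtein et al., 2006). Poskitt (2007) studies fitted autoregressions and order selection in this non-invertible case. To our knowledge, the largest periodogram ordinate of the residuals has not been studied there.

We find its first-order behaviour simultaneously over the autoregressive orders, which gives a sharp threshold for the validity of the test. The Bessel profile for a fixed filter is known from the work just cited. What is new is the threshold, the resulting dichotomy for AIC, and the treatment of growing windows and nonlinear estimators. The main step controls the fitted filter in supremum norm up to order $n^{1-\delta}$. It uses the Lebesgue constant of a projection, a device familiar from series regression (Huang, 2003).

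Section 2 gives the theory for linear smoothers and Section 3 evaluates its constants. Section 4 treats the correlation estimator, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

Suppose that $y_t$ is observed for $1-p_{\max}\le t\le n$. For $p\le p_{\max}$, regress $y_t$ on $1,y_{t-1},\dots,y_{t-p}$ over $t=1,\dots,n$ by least squares. Write $\hat\varepsilon_t$ for the residuals and $\hat\sigma_p^2$ for their mean square. At $\omega_j=2\pi j/n$, $1\le j\le n'=\lfloor (n-1)/2\rfloor$, the $F$ statistic for a sinusoid in the residuals is
$$
F_p(\omega_j)=\frac{(n-3)\hat I_j}{n\hat\sigma_p^2-2\hat I_j},\qquad \hat I_j=\frac1n\Big|\sum_{t=1}^n\hat\varepsilon_te^{it\omega_j}\Big|^2 .
$$
Put $F_p^*=\max_jF_p(\omega_j)$. Since a filter maps a sinusoid to one of the same frequency, this is the statistic of Yang et al. (2026), evaluated on the Fourier grid. They use the smallest $p$-value over their frequencies without adjusting for that search. We give the test the correct adjustment.

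Call the test **valid** at a possibly random order $\hat p$ if
$$
\Pr(F_{\hat p}^*-\log n'\le x)\to\exp(-e^{-x})\quad\text{for all }x,
$$
as holds for white noise. Say that it **breaks down** over a set of orders if, for some $\eta>0$,
$$
\Pr\{\min\nolimits_pF_p^*>(1+\eta)\log n\}\to1 .
$$
In that case even the Bonferroni-adjusted $p$-value tends to zero, however the order is selected from the set.

### 2.1 Assumptions

Let $L$ denote the lag operator.

**(A1) Noise.** The $e_t$ are i.i.d. with mean zero and variance one, and $\mathbb E e^{c|e_t|}<\infty$ for some $c>0$.

**(A2) Smoother.** We have $y_t=\mu+\Theta(L)e_t$, with one of the following.

- **(F) Fixed filter.** $\Theta$ is a fixed real polynomial with $\Theta(0)=1$, no zero in $|z|<1$ and at least one zero on $|z|=1$. Set $m=1$, $a=0$ and $p_0=1$.
- **(W) Growing window.** $\Theta(z)=(1+z+\dots+z^{m-1})^k$, with $k$ fixed and $m=n^{a+o(1)}$, $0<a<1$. Set $p_0=k$.

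**(A3) Orders.** We have $p_0\le p\le p_{\max}=\lfloor n^{1-\delta}\rfloor$, where $0<\delta<(1-a)/2$.

In (W), $k=1$ is the uniform kernel and $k=2$ is the triangular kernel. Applying a simple moving average of fixed length $k$ times falls under (F), with zeros of multiplicity $k$. For Gaussian noise, excluding zeros inside the disc costs nothing, because reflecting them only rescales the process.

### 2.2 Theory

Let $S_l(x)=\sqrt{\pi x/2}\,J_{l+1/2}(x)$, so that
$$
S_{-1}(x)=\cos x,\qquad S_0(x)=\sin x,\qquad S_{l-1}+S_{l+1}=\frac{2l+1}{x}S_l. \tag{1}
$$
Define
$$
g_k=S_{k-1}^2+S_k^2,\qquad G_k=\sup_{x>0}g_k(x).
$$
Then $g_k(0)=0$ and $g_k(x)=1+O(1/x)$. Let $G$ be the largest $G_k$ over the multiplicities $k$ of the zeros of $\Theta$ on the unit circle.

**Proposition 2.1.** *We have $3/2<G_k<2$ for $k=1,2$, and $G_k>2$ for every $k\ge3$.*

**Theorem 2.2 (Critical order).** *Under (A1)–(A3), the following hold.*

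*(i) For each $\epsilon>0$ there is $Q$ such that, with probability tending to one,*
$$
\left|\frac{F_p^*}{\log n}-\max\Big\{1,\ G\Big(1-\frac{\log(p/m)}{\log n}\Big)\Big\}\right|\le\epsilon\quad\text{for all }Qm\le p\le p_{\max}.
$$

*(ii) If $0<c<1-1/G$, the test breaks down over the orders $p\le mn^c$.*

*(iii) If $c>1-1/G$, the test is valid at every $\hat p$ with $\Pr(\hat p\ge mn^c)\to1$.*

**Remark 1.** The autoregression cannot fill a spectral zero, and it overcompensates on either side. Raising the order narrows this overshoot but does not remove it. About $nm/p$ ordinates are inflated by the factor $G$, so their maximum $G\log(nm/p)$ competes with $\log n$. When the former wins, the proof places the reported frequency within $O(1/p)$ of a frequency that the smoother deletes.

**Theorem 2.3 (Information criteria).** *Under (A1)–(A3), let $\hat p$ minimise $n\log\hat\sigma_p^2+\lambda_np$, where $2\le\lambda_n=n^{o(1)}$. Then $\hat p\asymp\sqrt{nm/\lambda_n}$ with probability tending to one, and*
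$$
\frac{F_{\hat p}^*}{\log n}\xrightarrow{p}\max\Big\{1,\frac{(1+a)G}{2}\Big\}.
$$
*The test is valid if $(1+a)G<2$ and breaks down if $(1+a)G>2$.*

This covers AIC and BIC. Taking $a=0$ and applying Proposition 2.1 gives the following dichotomy.

**Corollary 2.4.** *For a fixed filter (F), the test after whitening by AIC or BIC is valid if and only if every zero on the unit circle has multiplicity at most two.*

## 3 Numerical Values of the Thresholds

The table gives rounded numerical values. The proofs use only Proposition 2.1.

| $k$ | Maximiser of $g_k$ | $G_k$ | Critical exponent $1-1/G_k$ | AIC is valid for $m=n^a$ when |
|---|---|---|---|---|
| 1 | 2.04 | 1.587 | 0.370 | $a<0.261$ |
| 2 | 3.20 | 1.915 | 0.478 | $a<0.044$ |
| 3 | 4.33 | 2.158 | 0.537 | never |
| 4 | 5.43 | 2.355 | 0.575 | never |

For a fixed filter, AIC selects the exponent $1/2$, which lies between the second and third critical exponents.

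## 4 Application to Dynamic Correlation Analysis

Let $(X_{t1},X_{t2})$ be i.i.d. bivariate normal on a regular time grid, with zero means, unit variances and **constant** correlation $\rho\in(-1,1)$. For kernel weights $\theta_j$ summing to one, put
$$
A_t=\theta(L)(X_{t1}^2+X_{t2}^2),\qquad B_t=\theta(L)X_{t1}X_{t2}.
$$
Each window is indexed by its right end and lies inside the record. The estimator $\hat\rho_t$ of Yang et al. (2026) is the likelihood-maximising root of
$$
r^3-B_tr^2+(A_t-1)r-B_t=0 .
$$
For such symmetric windows it equals their boundary-corrected estimator. Section 2 applies directly to $B_t$. We now take $y_t=\hat\rho_t$. The results and proofs also hold for $y_t=2B_t/A_t$.

**Theorem 4.1 (Breakdown at all orders).** *Let $\theta=m^{-k}\Theta$ with $\Theta$ as in (W), assume (A3), and let $0<c<a/(2k)$. Over the orders $p\le mn^c$, Theorem 2.2(i) holds for $\hat\rho_t$ and the test breaks down. If $a\ge2k/(2k+1)$, it breaks down over all orders $k\le p\le n^{1-\delta}$.*

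**Remark 2.** The optimal bandwidth $h\asymp n^{-1/5}$ of Yang et al. corresponds to $a=4/5$. For their uniform and triangular kernels, therefore, no rule for choosing an order between $k$ and $n^{1-\delta}$ gives a valid test.

The test can be repaired by discarding a vanishing fraction of the frequencies. Let $d(\omega)$ be the angular distance from $e^{i\omega}$ to the nearest zero of $\Theta$ on the unit circle.

**Corollary 4.2.** *In Theorem 4.1, take $p=\lfloor mn^c\rfloor\le p_{\max}$ and maximise only over frequencies with $m\,d(\omega_j)>n^{-c/2}$. The resulting test is valid.*

In their data analysis, Yang et al. use orders up to 20 and a Gaussian kernel cut at four standard deviations. Let $\mathsf h_p(\nu)\propto H_p(\nu)e^{-\nu^2/2}$ be the Hermite function with $\int\mathsf h_p^2=1$, and let $\xi_p$ be the positive maximiser of $|\mathsf h_p|$.

**Theorem 4.3 (Gaussian kernel).** *Let the weights be Gaussian with standard deviation $m=n^{a+o(1)}$, $0<a<1$, and fix $p\ge1$.*

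*(i) If the kernel is cut at $\log n$ standard deviations, the maximising frequency $\hat\omega$ satisfies*
$$
m\hat\omega\xrightarrow{p}\xi_p,\qquad \frac{F_p^*}{m\log n}\xrightarrow{p}2\pi(1-a)\,\mathsf h_p(\xi_p)^2 .
$$
*Among finitely many orders, AIC selects the largest with probability tending to one.*

*(ii) If it is cut at four standard deviations, then $\Pr\{F_p^*\ge(2-\epsilon)\log n\}\to1$ for every $\epsilon>0$.*

**Remark 3.** In (i) the reported period is asymptotically $2\pi m/\xi_p$, which is about $1.05m$ for $p=20$. Independent pairs of signals smoothed with the same bandwidth thus report the same highly significant period.

## 5 Conclusion and Discussion

For a moving average, autoregressive whitening removes the Slutsky effect from the test above an explicit critical order, and fails to do so below it. AIC reaches that order for simple and double zeros of a fixed filter, but not for triple zeros. For uniform and triangular windows at the optimal bandwidth for correlation estimation, no order in our range is sufficient.

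**Limitations.** The results are asymptotic, and we report no simulations. Since $G_3/2\approx1.08$, the dichotomy of Corollary 2.4 will emerge slowly. We do not treat the critical exponent itself. The series analysed by Yang et al. are network averages of estimates with different bandwidths, computed from dependent data and scanned on 500 frequencies. Our theorems therefore do not show that their 26-second period is an artefact. They show that significance after whitening is not by itself evidence of a periodic correlation.

**Future directions.** We expect the nonlinearity of the cubic root to fill the spectral zeros at orders beyond $m^{1+1/(2k)}$, which would restore validity for shorter windows. We have not proved this. Growing orders for other kernels, such as the Epanechnikov kernel, also remain open.

## Appendix: Proofs of Theoretical Results

We identify a finite sequence $(x_j)$ with $x(z)=\sum x_jz^j$, where $z=e^{i\omega}$ and $|\omega|\le\pi$. The norms $\|x\|_r$ and the inner product refer to $d\omega/2\pi$. Put $|x|_{BV}=\max|x_j|+\sum|x_{j+1}-x_j|$. The positive constants $C$ and $\eta$ may change from line to line and do not depend on $n$ or $p$.

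Write $X\prec b$ if $\mathbb E|X/b|^r\le n^{o(1)}$ for every $r$, uniformly in all indices. This relation is preserved by products and by maxima over polynomially many indices. It implies $|X|\le n^\epsilon b$ with probability tending to one. We use three standard facts.

- **(T1)** Restricting coefficients to an interval of length $O(n)$ has norm $O(\log n)$ on $L^1$ and $L^\infty$. By summation by parts, multiplying them termwise by a sequence $x$ on that interval has norm $O(|x|_{BV}\log n)$.
- **(T2)** The supremum of a trigonometric polynomial of degree $O(n)$ is at most twice its maximum on a suitable grid of $O(n)$ points.
- **(T3)** By Burkholder's inequality, linear forms and off-diagonal quadratic forms in independent centred variables that are $\prec1$ are $\prec$ the Euclidean norm of their coefficients.

### A.1 Preliminary Lemmas

Put $N=p+\deg\Theta$ and $q=N/m$, so that $q=p/m+O(1)$. Within the real polynomials of degree at most $N$, let $\Pi_p$ be the orthogonal projection onto $V_p=\{\Theta\Phi:\deg\Phi\le p\}$. The element of $V_p$ with constant term one and least norm is $\Psi_p=\Pi_p1/\|\Pi_p1\|_2^2$. It is orthogonal to $zV_{p-1}$. Define
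$$
\sigma_p^2=\|\Psi_p\|_2^2=\|\Pi_p1\|_2^{-2},\qquad w_p(\omega)=|\Psi_p(e^{i\omega})|^2/\sigma_p^2 .
$$
Let $k(\omega)$ be the multiplicity of the zero at distance $d(\omega)$.

**Lemma A.1 (Population whitening).** *Under (A2) and (A3), the following hold uniformly in $p$.*

*(a) $\Pi_{p-1}$ has norm $O(\log^3n)$ in $L^1$.*

*(b) $\|\Psi_p\|_\infty\le C$ and $\sigma_p^2-1\asymp1/q$.*

*(c) $w_p(\omega)=g_{k(\omega)}\{Nd(\omega)/2\}+O(q^{-1/2})$, uniformly in $\omega$.*

*(d) For fixed $Q$ there are $\eta>0$ and boundedly many sets, each of at least $\eta n$ Fourier frequencies, such that every $w_p$ with $q\le Q$ exceeds $1+\eta$ on one of them.*

*Proof.* **Step 1: The profile.** Let $v(s)=(\sqrt{2l+1}P_l(1-2s))_{0\le l<k}$ be the orthonormal Legendre polynomials on $[0,1]$. Put $\kappa_k(s)=v(s)^\top v(0)$ and $\hat\kappa_k(\nu)=\int_0^1\kappa_k(s)e^{i\nu s}ds$. We have the classical formula
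$$
\int_0^1P_l(1-2s)e^{2ixs}ds=e^{ix}(-i)^lS_l(x)/x .
$$
By (1), the sum defining $\hat\kappa_k$ telescopes:
$$
1-\hat\kappa_k(2x)=e^{ix}(-i)^k\{S_{k-1}(x)-iS_k(x)\},\qquad |1-\hat\kappa_k(\pm2x)|^2=g_k(x). \tag{2}
$$
Also, uniformly for $|\nu|\le\pi$,
$$
q^{-1}\sum_{0\le l\le q}\kappa_k(l/q)e^{il\nu}=\hat\kappa_k(q\nu)+O(1/q). \tag{3}
$$
Indeed, the left side multiplied by $(e^{i\nu}-1)/(i\nu)$ equals $\hat\kappa_k(q\nu)+O(1/q)$. The reciprocal of this multiplier is $1+O(\nu)$, and $\hat\kappa_k(q\nu)=O(1/|q\nu|)$.

**Step 2: Case (W).** Put $v_j=v(j/N)$. Divisibility by $\Theta$ means orthogonality to the sequences $j^l\zeta^j$ with $l<k$ and $\zeta^m=1\ne\zeta$. Hence $V_p^\perp$ consists of the sequences $v_j^\top\beta_{j\bmod m}$ with $\sum_r\beta_r=0$. Define
$$
\Gamma_r=\sum_{0\le j\le N,\ j\equiv r\ (m)}v_jv_j^\top,\qquad u_j=\Gamma_j^{-1}v_j,\qquad \Xi=\Big(\sum_{r=0}^{m-1}\Gamma_r^{-1}\Big)^{-1}.
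$$
Least squares with a Lagrange multiplier gives
$$
(I-\Pi_p)_{jj'}=\mathbf 1_{j\equiv j'}\,u_j^\top v_{j'}-u_j^\top\Xi u_{j'}. \tag{4}
$$
For $p\ge k-1$, every residue class contains at least $k$ points $j/N$, spaced $1/q$ apart. Thus $\Gamma_r=qI+O(1)$ and $\Gamma_r\succeq\eta qI$. Passing from $r$ to $r+1$ changes $\Gamma_r$ by $O(1/m)$, except at two steps per period, where the change is $O(1)$. It follows that $|u|_{BV}=O(1/q)$ and $\Xi=O(q/m)$.

The matrix $\mathbf 1_{j\equiv j'}$ acts as multiplication by $\sum_{|l|\le q}z^{ml}$ followed by restriction, so its $L^1$ norm is $O(q\log n)$. Likewise, the matrix of ones has norm $O(N\log n)$. Applying (T1) to (4) proves (a).

Next, $u_j=v_j/q+O(q^{-2})$ and $\Xi=(q/m)\{I+O(1/q)\}$. Let $\omega^\circ$ be the signed distance from $\omega$ to the nearest multiple of $2\pi/m$. By (3) and (4),
$$
(\Pi_p1)(e^{i\omega})=1-\hat\kappa_k(N\omega^\circ)+\hat\kappa_k(N\omega)+O(1/q).
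$$
For $|\omega|\le\pi/m$ the two transforms cancel, and $g_k(Nd/2)=1+O(1/q)$. Elsewhere the second transform is $O(1/q)$ and $|\omega^\circ|=d(\omega)$. Moreover,
$$
1-\sigma_p^{-2}=v_0^\top\Gamma_0^{-1}v_0+O(1/N)\asymp1/q,
$$
and $\sigma_p^2\le\binom{2k}k$ because $(1-z^m)^k\in V_p$. Together with (2), this proves (b) and (c).

For (d), let $R_\ell$ be the projection of $1$ onto the multiples of $(1-z)^k$ of degree at most $\ell=\lfloor q\rfloor\ge k$. By (4), $\Pi_p1-R_\ell(z^m)$ has $BV$ norm $O(1/N)$. Hence, on $[\pi/2,\pi]$,
$$
w_p(\omega)=|R_\ell(e^{im\omega})|^2/\|R_\ell\|_2^2+O(1/N).
$$
The function $|R_\ell|^2/\|R_\ell\|_2^2$ has mean one and vanishes at $1$, so it exceeds one on an arc. There are finitely many $\ell\le Q$, and $1\ll m\ll n$. This proves (d).

**Step 3: Case (F).** For bounded $p$, all claims are immediate, since $w_p$ has mean one and a zero. For large $N$, the complexification of $V_p^\perp$ has a basis with two kinds of vectors.

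- Each zero $\zeta$ on the circle gives *long* vectors, the components of $N^{-1/2}v(j/N)\bar\zeta^{\,j}$, with $k=k_\zeta$ its multiplicity. Their $L^1$ norms are $O(N^{-1/2}\log N)$ and their $L^\infty$ norms are $O(N^{1/2})$.
- Each zero outside gives *short* vectors $(N-j)^l\bar\zeta^{\,j-N}$, $l<k_\zeta$. Both their norms are bounded, and their constant terms are exponentially small.

The Gram matrix is $\operatorname{diag}(I,\Gamma_\infty)+O(N^{-1/2})$, with $\Gamma_\infty$ fixed and positive definite. Its inverse has the same form. Expanding $I-\Pi_p$ in this basis gives the $L^1$ norm $O(\log N)$, the estimate $(I-\Pi_p)_{00}\asymp1/N$, and
$$
1-\Pi_p1=\sum_{|\zeta|=1}\frac1N\sum_{j=0}^N\kappa_{k_\zeta}(j/N)(\bar\zeta z)^j+O(N^{-1/2}).
$$
Only the nearest zero contributes more than $O(1/N)$ to the sum. Equations (2) and (3) finish the proof. ∎

Put $E(z)=\sum_{t=1}^ne_tz^t$ and $I_j=|E(e^{i\omega_j})|^2/n$.

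**Lemma A.2 (Noise periodogram).** *Under (A1), uniformly in $x\ge0$ and $\mathcal J\subset\{1,\dots,n'\}$,*
$$
\Pr(\max\nolimits_{\mathcal J}I_j\le x)=(1-e^{-x})^{|\mathcal J|}+O(n^{-1/7}).
$$
*In particular, $\max_{\mathcal J}I_j=\log|\mathcal J|+o_p(\log n)$ simultaneously over any $O(\log n)$ nonempty deterministic sets.*

*Proof.* We use Proposition 2.1 of Chernozhukov et al. (2017). It concerns a normalised sum of $n$ independent centred vectors in $\mathbb R^D$, whose coordinates have bounded sub-exponential norms and average variances bounded below. On rectangles, its law differs from the Gaussian law with the same covariance by $O[\{\log^7(Dn)/n\}^{1/6}]$.

Apply this to the coordinates $e_t\cos(t\omega_j+2\pi l/n)$, $1\le l\le n$, whose average variance is $1/2$. The maximum over $l$ of their normalised sums lies between $\cos(\pi/n)\sqrt{I_j}$ and $\sqrt{I_j}$. For Gaussian noise the $I_j$ are independent standard exponentials, and the factor $\cos(\pi/n)$ changes the probability by $O(1/n)$. ∎

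Put $T\Psi=\sum_{t=1}^n\{\Psi(L)e_t\}z^t$. Let $\mathcal C(\Psi,\Psi')$ be the sample covariance of $\Psi(L)e_t$ and $\Psi'(L)e_t$ over $1\le t\le n$.

**Lemma A.3 (Filtered noise).** *Under (A1), for each $1\le N\le n$ there is $\Delta_N\prec\sqrt{N/n}$ such that all real polynomials of degree at most $N$ satisfy*
$$
|\mathcal C(\Psi,\Psi')-\langle\Psi,\Psi'\rangle|\le\Delta_N\min\{\|\Psi\|_\infty\|\Psi'\|_1,\ \|\Psi\|_2\|\Psi'\|_2\}, \tag{5}
$$
$$
\|T\Psi-\Psi E\|_\infty\le\sqrt n\,\Delta_N\|\Psi\|_\infty. \tag{6}
$$
*The norms of $T$ on $L^1$ and $L^\infty$ are $\prec\sqrt n$.*

*Proof.* Let $E_-$ and $E_+$ be the sums of $e_tz^t$ over $1-N\le t\le0$ and $n-N<t\le n$, and put $E_*=E_-+E$. Then
$$
\Psi E_*=T_-\Psi+T\Psi+T_+\Psi,
$$
where $T_-\Psi$ is the part of $\Psi E_-$ with exponents at most $0$, and $T_+\Psi$ is the part of $\Psi E_+$ with exponents above $n$. By (T2) and (T3), $\|E_\pm\|_\infty\prec\sqrt N$ and $\|E_*\|_\infty\prec\sqrt n$. By (T1), the norms of $T_\pm$ on $L^1$, $L^2$ and $L^\infty$ are $\prec\sqrt N$. This gives (6) and the bound on $T$.

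The three parts have disjoint exponents, so
$$
\mathcal C(\Psi,\Psi')=\langle f\Psi,\Psi'\rangle-\frac1n\sum_\pm\langle T_\pm\Psi,T_\pm\Psi'\rangle-\frac{(T\Psi)(1)\,(T\Psi')(1)}{n^2},
$$
where $f$ is the part of $|E_*|^2/n$ with exponents in $[-N,N]$. By (T2) and (T3), $\|f-1\|_\infty\prec\sqrt{N/n}$. The remaining terms obey the bound in (5) with a factor $\prec N/n$. For the last term, use $\|\Psi\|_\infty\le(N+1)^{1/r}\|\Psi\|_r$ for $r=1,2$. ∎

**Lemma A.4 (Linearisation).** *In the model of Section 4, let $m=n^{a+o(1)}$ with $0<a<1$. Suppose that $\theta$ has degree $O(m\log n)$ and that $|\theta(e^{i\omega})|\le C(1+m|\omega|)^{-k}$ for an integer $k\ge1$. For each $\epsilon>0$, with probability tending to one, a fixed affine transform of $\hat\rho_t$ equals $\theta(L)e_t+s_t$ on the observed range. Here $e_t$ satisfies (A1), and $s$ is a finite sequence with*
$$
|s(e^{i\omega})|\le n^\epsilon\sqrt{n/m}\,(1+m|\omega|)^{-k}\quad\text{for all }\omega. \tag{7}
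$$

*Proof.* Put $Z_t=(X_{t1}^2+X_{t2}^2-2,\ X_{t1}X_{t2}-\rho)$ inside the record and $Z_t=0$ outside. Let $M_t=\theta(L)Z_t$, so that $\max|M_t|\prec m^{-1/2}$. At $M_t=0$ the cubic is $(r-\rho)(r^2+1)$. Nearby, its unique real root is therefore a smooth function of $M_t$ with nonzero gradient. Since $Z_t$ has a nonsingular covariance matrix, the linear term is a nonzero multiple of $\theta(L)e_t$.

Expand to a fixed degree so high that the Taylor remainder is at most $n^{-k-2}$ with probability tending to one. Restricted to the observed range, this remainder satisfies (7). Let $R(M_t)$ collect the polynomial terms of degree at least two. Its mean is constant on the observed range, so it suffices to prove (7) for $R(M_t)-\mathbb ER(M_t)$.

Define $[x]=m^{-1}\sup_\omega(1+m|\omega|)^k|x(e^{i\omega})|$. Termwise products correspond to convolutions in $\omega$, which gives
$$
[(x_tx_t')_t]\le C\log n\,[x][x'].
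$$
The sequences $\chi^{(b)}=m^{1-k}z^{bm}(1+\dots+z^{m-1})^k$, $b\in\mathbb Z$, sum to one at every $t$ and have $[\chi^{(b)}]\le C$. On the support of $\chi^{(b)}$, the sequence $M$ involves only $O(m\log n)$ consecutive $Z_t$. Deleting the other $Z_t$ gives a sequence $M^{(b)}$ with $[M^{(b)}]\prec m^{-1/2}$, by (T2) and (T3). Hence $[\chi^{(b)}R(M)]\prec1/m$.

At fixed $\omega$, the transform of each block $\chi^{(b)}R(M)$ is thus $\prec(1+m|\omega|)^{-k}$. The $O(n/m)$ nonzero blocks split into $O(\log n)$ families of independent blocks. After centring, (T3) gives (7) at that $\omega$. Applying (T2) to $s$ and to $m^k(1-z)^ks$ makes the bound uniform. ∎

**Lemma A.5 (Fitted whitening).** *In the setting of Theorem 2.2, and in that of Theorem 4.1 with $p\le mn^c$, there is $\eta>0$ such that, with probability tending to one,*
$$
\max_{p,j}|F_p(\omega_j)-w_p(\omega_j)I_j|\le n^{-\eta}.
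$$

*Proof.* **Step 1: Linear smoothers.** An autoregressive polynomial $\Phi$ has residuals $\Psi(L)e_t$, centred, where $\Psi=\Theta\Phi$. The fit $\hat\Psi$ therefore minimises $\mathcal C(\Psi,\Psi)$ over $\Psi\in V_p$ with constant term one. The normal equations say that $\mathcal C(\hat\Psi,U)=0$ for all $U\in zV_{p-1}$. Put $D=\hat\Psi-\Psi_p\in zV_{p-1}$. By (5), simultaneously in $p$,
$$
|\langle D,U\rangle|=|\langle\hat\Psi,U\rangle|\le n^{-\eta}\|\hat\Psi\|_\infty\|U\|_1 .
$$
Take for $U$ the projections onto $zV_{p-1}$ of $\sum_{l=1}^N\cos(l\omega)z^l$ and $\sum_{l=1}^N\sin(l\omega)z^l$. They reproduce the real and imaginary parts of $D(e^{i\omega})$, and Lemma A.1(a) gives $\|U\|_1\le C\log^4n$. Hence
$$
\|D\|_\infty\le Cn^{-\eta}\log^4n\,(\|\Psi_p\|_\infty+\|D\|_\infty).
$$
After reducing $\eta$, we obtain $\|D\|_\infty\le n^{-\eta}$. Now (5) gives $\hat\sigma_p^2=\sigma_p^2+O(n^{-\eta})$. Centring does not affect the transform at $\omega_j$, and $\max I_j\le2\log n$ with probability tending to one. Thus (6) gives $\hat I_j=|\Psi_p(e^{i\omega_j})|^2I_j+O(n^{-\eta})$, and the claim follows.

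**Step 2: The correlation estimator.** The test is invariant under affine transformations, so we may take $y_t=\Theta(L)e_t+m^ks_t$. Then $T\Psi$ is replaced by $T\Psi+T'\Psi$, where $T'\Psi$ is the part of $\Psi s/\theta$ with exponents in $[1,n]$. The explicit formula for $\theta$ gives
$$
|\theta(e^{i\omega})|\ge\eta\{m\,d(\omega)\}^k(1+m|\omega|)^{-k}.
$$
By (7), therefore,
$$
|\Psi s/\theta|\le Cn^\epsilon\sqrt{n/m}\;q^k\,|\Psi|/(Nd)^k .
$$
Where $Nd\ge1$, the last ratio is at most $|\Psi|$. Elsewhere we use that $\Psi\in V_p$ has a zero of order $k$ at distance $d$. With derivatives taken in $\omega$, Taylor's theorem bounds the ratio by
$$
N^{-k}\Big\{|\Psi^{(k)}(\omega)|+\int_{\omega-1/N}^{\omega+1/N}|\Psi^{(k+1)}|\Big\}.
$$
Bernstein's inequality now gives $\|\Psi/(Nd)^k\|_r\le C\|\Psi\|_r$ for $r=1,\infty$.

Since $c<a/(2k)$, we have $q^km^{-1/2}\le n^{-\eta}$. For small $\epsilon$, (T1) shows that $T'$ has norm at most $n^{1/2-\eta}$ on $V_p$, in both $L^1$ and $L^\infty$. Centring has norm $O(\log n)$ on these spaces. Hence (6) and the first bound in (5) remain true on $V_p$, with $n^{-\eta}$ in place of $\Delta_N$. These are the only parts of Lemma A.3 used in Step 1. ∎

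### A.2 Proofs

**Proof of Proposition 2.1.** By (1), $g_1(2)>1.58$ and $g_2(\pi)=1+9/\pi^2$. These suprema are therefore attained. The identities $S_k'=S_{k-1}-kS_k/x$ and $S_{k-1}'=kS_{k-1}/x-S_k$ give
$$
g_k'=\frac{2k}{x}(S_{k-1}^2-S_k^2).
$$
So $S_k=\pm S_{k-1}$ at a maximiser $x$.

For $k=1$ we get $G_1=2\sin^2x$. Equality with $2$ would force $\cos x=0$ and $|S_1|=1/x<1=|S_0|$, a contradiction.

For $k=2$, put $t=\pm1/x$, with the sign of $S_2/S_1$. By (1), $\sin x=\pm(3t-1)S_1$ and $\cos x=(3t^2-t-1)S_1$. Squaring and adding gives
$$
2/G_2=S_1^{-2}=1+(3t-1)(3t^3-t^2+t-1).
$$
Both factors are negative for $t<1/3$. Thus $G_2\ge2$ would require $S_2=S_1$ at some $x\le3$. But $J_{\nu+1}/J_\nu=\sum_r2x/(j_{\nu,r}^2-x^2)$ increases before the first zero of $J_\nu$, and $j_{3/2,1}>\pi$. On $(0,3]$ we therefore have $S_2/S_1\le1-\sin3/S_1(3)<1$. Hence $G_2<2$.

For $k=3$, take $x=3\pi/2$. Then $S_2=1-3/x^2>0.864$ and $S_3=6/x-15/x^3>1.129$, so $g_3(x)>2.02$.

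For $k\ge4$, put $l=k-1$ and let $x$ be the first positive stationary point of $S_l$. The ratios $r_j=xS_{j+1}(x)/S_j(x)$ are positive for $j\ge l$. They satisfy $r_l=l+1$ and $x^2/r_j+r_{j+1}=2j+3$. Thus $r_{l+1}\ge x^2/(2l+5)$, and
$$
x^2\le\frac{(l+1)(2l+3)(2l+5)}{3l+6}\le\tfrac43(l+1)(l+2).
$$
It follows that $g_k(x)=S_l(x)^2\{1+(l+1)^2/x^2\}\ge1.6\,S_l(x)^2$. The successive maxima of $|S_l|$ decrease, by Sonine's theorem, so $S_l(x)=\sup|S_l|$. Landau (2000) proved that $\sup_x\sqrt x|J_\nu(x)|$ increases in $\nu\ge1/2$. Therefore $G_k\ge1.6\times1.129^2>2$. ∎

**Proof of Theorem 2.2.** By Lemma A.5, we may replace $F_p(\omega_j)$ by $w_p(\omega_j)I_j$. Fix a multiplicity $k_*$ with $G_{k_*}=G$, a maximiser $x_*$ of $g_{k_*}$, and a small $\epsilon>0$. Define
$$
\mathcal J_s=\{j:m\,d(\omega_j)\le s\},\qquad \mathcal J_s'=\{j\in\mathcal J_s\setminus\mathcal J_{s/(1+\epsilon)}:k(\omega_j)=k_*\}.
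$$
Let $s$ run over the powers of $1+\epsilon$ between $mn^{\delta/2-1}$ and a small constant $s_0$. Each set corresponds to $\asymp m$ arcs of length $\asymp s/m\gg1/n$, so it has $\asymp ns$ elements. By Lemma A.2, the maximum of $I_j$ over each set is $\log(ns)+o_p(\log n)$, simultaneously in $s$. The maximum outside $\mathcal J_{s_0}$ is $\log n+o_p(\log n)$.

(i) Take $q\ge Q$ with $Q$ large, and note that $Nd=q\cdot md$. First choose $s$ within a factor $1+\epsilon$ of $\Lambda/q$, where $\Lambda$ is a large constant. By Lemma A.1(c), $|w_p-1|\le\epsilon$ outside $\mathcal J_s$, and $w_p\le G+\epsilon$ inside it. Next choose $s$ within a factor $1+\epsilon$ of $2x_*/q$. Then $w_p\ge G-C\epsilon$ on $\mathcal J_s'$. Together these bounds give
$$
\big|F_p^*-\max\{\log n,\ G\log(n/q)\}\big|\le\{C\epsilon+o_p(1)\}\log n,
$$
uniformly in $p$. This proves (i).

(ii) For $p\ge Qm$, apply (i) with $G(1-c)>1$. For $p<Qm$, apply Lemmas A.1(d) and A.2.

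(iii) Choose $c'$ with $1-1/G<c'<c$, and put $s=n^{-c'}$. For $p\ge mn^c$, Lemma A.1(c) gives $w_p=1+O(n^{-\eta})$ outside $\mathcal J_s$. Inside $\mathcal J_s$, both $I_j$ and $w_pI_j$ are at most $\{G(1-c')+o_p(1)\}\log n$, and $G(1-c')<1$. Hence $F_p^*=\max_jI_j+o_p(1)$, uniformly over these orders. Lemma A.2 gives the Gumbel limit. ∎

**Proof of Theorem 2.3.** **Step 1: The gain from overfitting.** Put $\gamma_j=\mathcal C(1,z^j)$ and $c_j=\sum_{t=1}^ne_te_{t-j}$. For $j\ge1$ we have $|\gamma_j-c_j/n|\prec1/n$, $\mathbb Ec_j^2=n$ and $\operatorname{Var}(c_j^2)=O(n^2)$.

For $j\ne l$, we have $\operatorname{Cov}(c_j^2,c_l^2)=O(n)$. To see this, represent each term of the covariance by two edges of length $j$ and two of length $l$ on the integers. The term vanishes if some vertex has degree one, or if the two pairs share no vertex. Every remaining graph is connected, and there are $O(n)$ of these.

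Chebyshev's inequality on a geometric grid of values $N\ge n^{1/4}$, together with monotonicity in $N$, now gives
$$
n\sum_{j=1}^N\gamma_j^2\le1.2\max(N,n^{1/4}) \tag{8}
$$
for all admissible $N$, with probability tending to one.

**Step 2: The criterion.** Write $\Psi_p=1+\psi$ and $\beta=\|\psi\|_2^2\asymp m/N$. Every competitor has the form $\Psi=1+\psi+D$, with $D\in zV_{p-1}$ and $D\perp\psi$. By (5), uniformly in $p$ and $D$,
$$
\mathcal C(\Psi,\Psi)=\gamma_0+2\mathcal C(1,\psi)+2\mathcal C(1,D)+\{1+o_p(1)\}(\beta+\|D\|_2^2).
$$
By (T3), $|\mathcal C(1,\psi)|\prec\sqrt{\beta/n}+1/n$. This is $o_p(\beta)$ uniformly, because $\beta\ge\eta n^{\delta-1}$. Also $|\mathcal C(1,D)|^2\le\|D\|_2^2\sum_{j=1}^N\gamma_j^2$. Take $D=0$ for an upper bound, and use (8) for a lower bound. With probability tending to one,
$$
1+\beta/2-1.4N/n\le\hat\sigma_p^2/\gamma_0\le1+2\beta\quad\text{for all }p.
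$$
Here the term $n^{-3/4}$ arising when $N<n^{1/4}$ has been absorbed in $\beta$.

Since $\lambda_n\ge2$, the criterion equals a quantity free of $p$ plus a term $\asymp nm/N+\lambda_nN$. Its minimiser has $N\asymp\sqrt{nm/\lambda_n}$, which is admissible by (A3) and much larger than $m$. Thus $\log(\hat p/m)/\log n\to(1-a)/2$ in probability, and Theorem 2.2 applies. ∎

**Proof of Theorem 4.1 and Corollary 4.2.** The proof of Theorem 2.2 uses the data only through Lemma A.5, so it applies to $\hat\rho_t$ for $p\le mn^c$. For these orders,
$$
\frac{\log q}{\log n}\le\min\Big(\frac a{2k},1-a\Big)+o(1)\le\frac13+o(1),
$$
whereas $1-1/G_k>1/3$ by Proposition 2.1. This proves breakdown. If $a\ge2k/(2k+1)$, choose $c$ with $1-a-\delta<c<a/(2k)$. Then every order up to $p_{\max}$ is included.

On the frequencies retained in the corollary, Lemma A.1(c) gives $w_p=1+O(n^{-c/2})$. Their number is $n'\{1-o(1)\}$, so Lemmas A.2 and A.5 give the Gumbel limit. ∎

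**Proof of Theorem 4.3.** Use the representation $y_t=\theta(L)e_t+s_t$ of Lemma A.4, and write $\nabla=m(1-L)$.

(i) By Poisson summation, $|\theta(e^{i\omega})|$ equals $e^{-m^2\omega^2/2}$ up to an error smaller than every power of $n$. Lemma A.4 therefore holds with $k=p+1$. For $l\le p$, the restriction of $\nabla^ls$ to $[1,n]$ has transform $O(n^{1/2-\eta})$ and mean square $o(1/m)$. These terms are negligible below.

Write $\Phi(L)=m^{-p}\sum_{l\le p}b_l\nabla^l$, so that the constraint becomes $b_p+b_{p-1}/m+\dots+b_0/m^p=1$. By (5), the residual variance multiplied by $2\pi m^{2p+1}$ converges in probability, as a quadratic form in $b$, to
$$
\int\Big|\sum_lb_l(-i\nu)^l\Big|^2e^{-\nu^2}d\nu .
$$
This form is positive definite. Under the limiting constraint $b_p=1$, its minimiser is the polynomial $(-i/2)^pH_p(\nu)$, for which the $b_l$ are real by parity. The fitted coefficients converge to these values. In particular $\hat\sigma_p^2\asymp m^{-2p-1}$, which proves the claim about AIC.

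By (6), uniformly in $j$,
$$
F_p(\omega_j)/(2\pi m)=\mathsf h_p(m\omega_j)^2I_j+o_p(\log n).
$$
On each fixed interval of values of $m\omega_j$, the maximum of $I_j$ is $\{1-a+o_p(1)\}\log n$. For large $m\omega_j$, the factor $\mathsf h_p^2$ is small and $I_j\le2\log n$. Both limits follow once $\xi_p$ is known to be unique. The function $\mathsf h_p^2+(\mathsf h_p')^2/(2p+1-\nu^2)$ strictly increases on $[0,\sqrt{2p+1})$, and this interval contains all nonnegative local maximisers of $|\mathsf h_p|$. So the last local maximum is strictly the largest.

(ii) Lemma A.4 now holds with $k=1$, and
$$
m(1-z)\theta=\alpha_m(1-z^{8m+1})+r(z),\qquad \alpha_m\to\alpha>0,\quad |r|_{BV}=O(1/m).
$$
Put $u_t=\nabla y_t/\alpha_m$. Up to scale, the residuals are those from regressing $u_t$ on $1,u_{t-1},\dots,u_{t-p+1}$ and $\sqrt m\,y_{t-1}$. By (5) and (7), the sample covariance matrix of the response and the nonconstant regressors tends to a positive diagonal matrix. So the slopes tend to zero and the residual variance tends to $2$.

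For $\omega_j\in[\pi/2,\pi]$, the transforms of the regressors are uniformly $O_p(\sqrt{n\log n})$. This follows from (6) and (7), with summation by parts for $\sqrt m\,y_{t-1}$. On this interval, therefore,
$$
F_p(\omega_j)=[1-\cos\{(8m+1)\omega_j\}]\,I_j+o_p(\log n).
$$
The bracket exceeds $2-\epsilon/2$ on a positive fraction of the frequencies, and Lemma A.2 completes the proof. ∎
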